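# Sign-free forest expansions of Ising partition functions: all-temperature examples and a sharp obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forest approximation to a partition function depends on how the Hamiltonian is split into one-body and two-body terms. We optimize over the splittings of an Ising model that are sign-free, meaning that all Mayer factors are nonnegative. The approximation can be made exact for all couplings and fields if and only if the graph is a union of two forests. For ferromagnets with nonnegative fields, and with bounded degrees, couplings and fields, the free-energy error per site can be made $O(\sqrt{\log L/L})$ on graphs of girth $L$, at every positive temperature. Frustration sets a limit. Consider the zero-field $\pm J$ spin glass above its Bethe-lattice transition temperature, on $\Delta$-regular graphs of growing girth with $\Delta\ge6$ even. Its error per site can be made to vanish if and only if $\tanh\beta J\le1/(\Delta-3)$. Up to $O(\Delta^{-3})$, this is also the worst-case threshold for Ising models with bounded fields on large-girth graphs of maximum degree $\Delta\ge5$. For $\Delta\le4$ there is no threshold.

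## I. Introduction

Since Mayer, two-body partition functions have been expanded in the factors $x_{ij}=e^{\beta H_{ij}}-1$, with one term for each subgraph of the interaction graph. Caravelli [1] studied the approximation $Z_{\mathcal F}$ that keeps only the forests. He argued that on sparse graphs with long cycles it is accurate in a "forest phase" $\beta\sup|H_{ij}|<W(1)\approx0.567$, and suggested evaluating it by sampling forests. We ask how far such a phase can extend.

One-body terms can be moved between $H_{ij}$ and the single-site measure. This leaves $Z$ unchanged but changes $Z_{\mathcal F}$, so the question concerns the best splitting. If the $x_{ij}$ may be negative, a belief propagation fixed point makes every nonempty forest cancel to zero, and $Z_{\mathcal F}$ is the Bethe approximation [2]. We study instead the splittings with all $x_{ij}\ge0$. For these the truncated sum defines a probability distribution, and accuracy means that forests carry the weight to exponential order, with no help from cancellations. They are bond representations in the sense of Edwards and Sokal [3].

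The standard example is the Fortuin–Kasteleyn (FK) splitting. At zero field and constant $|J|$, its forest sum is an evaluation of the Tutte polynomial, which Bencs and Csikvári [4] computed on $\Delta$-regular graphs of large girth. It gives the paramagnetic free energy exactly when $\tanh\beta J\le1/(\Delta-1)$, and falls short of it otherwise. For the ferromagnet and the spin glass alike, this forest phase ends at the ferromagnetic critical point.

Other splittings have appeared in special cases. The square-lattice case of our first result is essentially the mapping between hard rods and the Ising model of Ioffe, Velenik and Zahradník [5]. Bond probabilities that depend on the magnetization were used for mean-field droplets by Heermann and Klein [6]; see [7] for background. Cluster rules adapted to fields or frustration have been built from two replicas [8] or by tuning bonds to correlations [9], and [10] is a recent study of FK percolation in spin glasses. We know of no earlier determination of the optimum over splittings.

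Our proofs borrow the concavity argument of Dembo and Montanari [11], the trifurcation count of Burton and Keane [12], and rounding in the manner of Beck and Fiala [13]. We also use the idea of treating a few outlying eigenvalues separately, as in [14].

Sec. II states and interprets the results, and Sec. III sets up the bond representation. Sec. IV contains the all-temperature constructions and Sec. V the threshold. Sec. VI gives examples.

## II. Main Results

Let $G=(V,E)$ be a finite simple graph with $N$ vertices and girth $L$. We absorb $\beta$ into the couplings $J_e\ne0$ and fields $h_v$, and write $\theta_e=\tanh J_e$. A *splitting* is an identity with positive factors,

$$
\exp\Big(\sum_{e=uv}J_e\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big)=\prod_v\mu_v(\sigma_v)\prod_{e=uv}\big(1+x_e(\sigma_u,\sigma_v)\big),\qquad\sigma\in\{\pm1\}^V .
$$

Summing over $\sigma$ gives $Z$. The forest sum of [1] is

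$$
Z_{\mathcal F}=\sum_\sigma\prod_v\mu_v(\sigma_v)\sum_{F\subseteq E\text{ acyclic}}\ \prod_{e\in F}x_e .
$$

**Definition 1.** A splitting is *sign-free* if all $x_e\ge0$. The *deficit* of the model is

$$
D=\frac1N\inf_{\text{sign-free}}\log\frac{Z}{Z_{\mathcal F}}\ \ge0 .
$$

- The *first result* identifies the graphs on which nothing need be lost.

**Theorem 1.** (a) Every Ising model on $G$ has a sign-free splitting with $Z_{\mathcal F}=Z$ if and only if $E$ is a union of two forests.

(b) If every subgraph of $G$ has average degree at most 4 and $|J_e|\le\bar J$, then $D\le8\bar J/L$.

- The *second result* removes the temperature restriction for ferromagnets of any bounded degree.

**Theorem 2.** Suppose that $G$ has maximum degree at most $\Delta$, that $0<J_e\le\bar J$, and that $0\le h_v\le\bar h$. Then
$$D\le C(\Delta,\bar J,\bar h)\sqrt{\log L/L}.$$

In both cases the forest phase passes through the critical point and includes the ordered phase. The reason is that each edge may divide its bond between its two satisfied configurations, and bonds that require opposite spins at a vertex never meet there.

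- The *third result* is a lower bound for all sign-free splittings. It is attained for even degree.

**Theorem 3.** Let $\Delta\ge5$, and let $G$ run through any sequence of $\Delta$-regular graphs with $L\to\infty$. Let $h=0$, and let $J_e=\pm J$ with independent fair signs. Assume that $\theta=\tanh J$ satisfies $0<\theta<(\Delta-1)^{-1/2}$.

(a) If $\theta>1/(\Delta-3)$, then $D\ge c(\Delta,\theta)>0$ with probability tending to one.

(b) If $\Delta$ is odd, there is $\theta_\Delta<1/(\Delta-3)$ such that the same holds for $\theta>\theta_\Delta$.

(c) If $\Delta$ is even and $\theta\le1/(\Delta-3)$, then $D\to0$ in probability.

The splitting may depend arbitrarily on the graph and on the signs. Since $1/(\Delta-3)\le(\Delta-1)^{-1/2}$, with equality only at $\Delta=5$, the theorem gives a nonempty range of failure for every $\Delta\ge5$.

- The *fourth result* shows that the spin glass is nearly the worst case.

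**Definition 2.** Let $\theta^*(\Delta)$ be the supremum of those $\theta<1$ for which $D\to0$ along every sequence of models with maximum degree at most $\Delta$, $L\to\infty$, uniformly bounded fields and $|\theta_e|\le\theta$.

**Theorem 4.** We have $\theta^*(\Delta)=1$ for $\Delta\le4$. There is an absolute constant $C_0$ such that, for $\Delta\ge5$,

$$
\max\Big\{\frac1{\Delta-1},\ \frac1{\Delta-3}-\frac{C_0}{\Delta^3}\Big\}\le\theta^*(\Delta)\le\frac1{\Delta-3}.
$$

## III. Bond representation of the forest sum

### A. Reduced splittings

Let $\nu$ be the Gibbs measure. Given a sign-free splitting, draw $\sigma$ from $\nu$ and open each edge independently with probability $p_e=x_e/(1+x_e)$. Then

$$
Z_{\mathcal F}/Z=\mathbb P(\text{the open edges form a forest}).\tag{1}
$$

Let $\tilde G$ be the double cover on $V\times\{\pm1\}$ in which $(u,a)$ and $(v,b)$ are adjacent when $uv\in E$ and $J_{uv}ab>0$. The two *lifts* $e^+,e^-$ of an edge $e$ are its two satisfied configurations.

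A family $(x_e)$ comes from a splitting exactly when the coefficient of $\sigma_u\sigma_v$ in $\log(1+x_e)$ is $J_e$. With $k=e^{-2|J_e|}$, this condition reads

$$
\prod_{\text{satisfied}}(1-p_e)=k^2\prod_{\text{unsatisfied}}(1-p_e).
$$

Set the two unsatisfied probabilities to zero, and lower the other two until the condition holds again. This can only increase (1). It therefore suffices to consider *reduced* splittings. They are specified by probabilities $p_\pm$ on the two lifts of each edge, subject only to

$$
(1-p_+)(1-p_-)=k^2.\tag{2}
$$

The FK splitting has $p_+=p_-$. We say that a lift is *selected* if it has probability $1-k^2$ and the other lift has probability $0$.

### B. Long paths and concentration

Paths are oriented throughout. Let $X_r(\sigma)$ be the expected number of open paths with $r$ edges, given $\sigma$.

**Lemma 1.** Take a reduced splitting with $|J_e|\le\bar J$. For $1\le r<L$ and $0\le\eta<1$,

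$$
-\log\mathbb P(\text{forest}\mid\sigma)\le e^{4\bar J}\big(\eta|E|+(1-\eta)^rX_r(\sigma)\big).
$$

*Proof.* Write the open set as a union of independent blue and red percolations, where the blue probabilities are $(1-\eta)p_e$. An edge is not red with probability $(1+\eta p_e/(1-p_e))^{-1}\ge\exp(-\eta e^{4\bar J})$.

By Harris's inequality, there is no blue path with $r$ edges with probability at least $\prod_P(1-y_P)$. Here $y_P\le1-e^{-4\bar J}$ is the probability that $P$ is blue, so $-\log(1-y_P)\le e^{4\bar J}y_P$. If there is no red edge and no such path, the open edges form a forest. $\square$

Letting $r\to\infty$ and then $\eta\to0$ gives the following for sequences with $L\to\infty$ and bounded degrees and couplings.

**Path criterion.** Suppose that for each fixed $r$ there are reduced splittings with $\nu(X_r\le CN)\ge e^{-o(N)}$, where $C$ does not depend on $r$. Then $D\to0$.

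**Lemma 2.** Take an Ising measure on a graph of maximum degree at most $\Delta$. Let $S_j$ be vertex sets of size at most $K$, with each vertex in at most $K$ of them. Let $g_j$ be a function of the spins in $S_j$ with $|g_j|\le K$, and let $\bar g_j$ be its conditional mean given the other spins. Then
$$\mathbb P\Big(\sum_j(g_j-\bar g_j)>\epsilon N\Big)\le Ce^{-cN},$$
where $C,c>0$ depend only on $\Delta,K,\epsilon$.

*Proof.* Divide the sets into boundedly many classes, so that sets in one class are disjoint and nonadjacent. Given the spins outside the union of a class, its $g_j$ are independent with means $\bar g_j$. Apply Hoeffding's inequality to each class. $\square$

### C. Weights of lifted paths

An Ising measure on a path $P$ is a Markov chain. Its edge marginals have the form $\pi_e(a,b)\propto e^{J_eab+ta+t'b}$, where $t,t'$ are the *cavity fields*. For a lift $(a,b)$ with bond probability $p$, put

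$$
q=\frac{\pi_e(a,b)}{\sqrt{\pi_e(a,\cdot)\,\pi_e(\cdot,b)}},\qquad w=pq .
$$

The probability of a spin configuration is the product of its edge marginals divided by the product of its interior vertex marginals. Summing over the two lifts $\tilde P$ of $P$ gives

$$
\mathbb P(P\text{ is open})\le\sum_{\tilde P}\prod_{\tilde e\in\tilde P}w_{\tilde e}.\tag{3}
$$

**Lemma 3.** Let $\kappa_e(t)=\sinh|J_e|/\sqrt{\cosh^2J_e+\sinh^2t}$, so that $\kappa_e\le|\theta_e|$. For any $t,t'$:

(a) There is a solution of (2), which we call *balanced*, with $w_+=w_-\le\sqrt{\kappa_e(t)\kappa_e(t')}$.

(b) $1/q_++1/q_-\ge2(1+k)$.

*Proof.* Flipping one spin if necessary, assume $J_e>0$. Then $q_\pm^{-2}=(1+ke^{\mp2t})(1+ke^{\mp2t'})$. Also,

$$
(1+ke^{-2t})(1+ke^{2t})=(1+k)^2+4k\sinh^2t=(1-k)^2/\kappa_e(t)^2 .
$$

Hence $q_+q_-=\kappa_e(t)\kappa_e(t')/(1-k)^2\le(1+k)^{-2}$, and (b) follows from the AM–GM inequality.

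Along the curve (2), $w_+-w_-$ changes sign, so it vanishes somewhere. On that curve $p_+p_-\le(1-k)^2$, again by AM–GM. This proves (a). $\square$

Belief propagation acts on vectors $\mathbf t$ indexed by directed edges:

$$
(T\mathbf t)_{u\to v}=h_u+\sum_{z\sim u,\ z\ne v}\phi_{zu}(t_{z\to u}),\qquad\phi_e(t)=\operatorname{artanh}(\theta_e\tanh t).
$$

Given $\mathbf t$ and a reduced splitting, compute the weights on each edge $uv$ from the fields $(t_{u\to v},t_{v\to u})$. Let $\Sigma_r(\mathbf t)$ be the sum of the right side of (3) over all paths with $r$ edges.

## IV. Forest phases at all temperatures

### A. Unions of two forests

We prove Theorem 1. We use the theorem of Rado and Perfect [15]. Given subsets $(S_e)_{e\in E}$ of a matroid, all but at most $d$ of them have distinct representatives forming an independent set if and only if
$$\operatorname{rk}\bigcup_{e\in A}S_e\ge|A|-d\qquad\text{for all }A\subseteq E.$$

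Take $S_e=\{e^+,e^-\}$ in the cycle matroid of $\tilde G$. A forest lifts to a forest with twice as many edges, so this rank is at least $2\operatorname{rk}_G(A)$.

If $E$ is a union of two forests, then $|A|\le2\operatorname{rk}_G(A)$, and $d=0$ works. Under the hypothesis of (b), a component of $A$ with $n$ vertices has at most $2(n-1)+2$ edges. If it has more than $2(n-1)$, it contains a cycle, so $n\ge L$. Thus $d=\lfloor2N/L\rfloor$ works.

Select the representative lifts, and select any lift on each of the remaining edges. These remaining edges are all closed with probability at least $e^{-4\bar Jd}$. In that event, an open cycle would lift along $v\mapsto(v,\sigma_v)$ to a cycle of representatives, which is impossible. By (1), $Z_{\mathcal F}\ge e^{-4\bar Jd}Z$. This proves (b) and one direction of (a).

Conversely, suppose that a ferromagnet on $G$ has an exact sign-free splitting, which we may take to be reduced. By (2), the two sets $\{e:p_e(+,+)>0\}$ and $\{e:p_e(-,-)>0\}$ cover $E$. Both are acyclic by (1), because both constant spin configurations have positive probability. $\square$

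### B. Ferromagnets

We prove Theorem 2. Constants here depend on $\Delta,\bar J,\bar h$. We may assume that $L$ is large, since $D\le2\bar J\Delta$ always.

Add $\delta\in(0,1)$ to every field. This changes $\nu$ by a factor of at most $e^{2\delta N}$ and does not affect (2), so it changes $D$ by at most $2\delta$. With $M=\bar h+1+\Delta\bar J$, the map $T$ now sends the cube $[\delta,M]^{2|E|}$ into itself. Take a fixed point $\mathbf t$ and its balanced splitting.

*Decay of the weights.* A direct calculation gives $\sinh\phi_e(t)=\kappa_e(t)\sinh t$. Since $\sinh$ is superadditive on $[0,\infty)$,

$$
\sum_{z\sim u,\ z\ne v}\kappa_{zu}(t_{z\to u})\sinh t_{z\to u}\le\sinh(t_{u\to v}-\delta)\le e^{-\delta}\sinh t_{u\to v}.\tag{4}
$$

By Lemma 3(a), the weight of a lifted path is at most the average of the products of $\kappa$ along its two orientations. Iterating (4) therefore gives

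$$
\Sigma_r(\mathbf t)\le2\sum_P\prod_{(u\to v)\in P}\kappa_{uv}(t_{u\to v})\le2\Delta N\,\frac{\sinh M}{\sinh\delta}\,e^{-\delta(r-1)}.\tag{5}
$$

*Comparison with the Gibbs measure.* Let $R=\lfloor L/4\rfloor$, and let $P$ have $r\le L/4$ edges. The vertices within distance $R$ of $P$ induce a tree. Consider three measures on this tree:

- $\nu^0$, with free boundary;
- $\nu^+$, with the spins at distance $R$ fixed to $+$;
- $\nu^{\mathbf t}$, with the boundary fields supplied by $\mathbf t$.

The cavity fields of $\nu^{\mathbf t}$ along $P$ are the entries of $\mathbf t$.

By the FKG inequality, $\nu^+$ stochastically dominates both $\nu^{\mathbf t}$ and the restriction of $\nu$. By Griffiths' inequality, both have magnetizations at least those of $\nu^0$. Monotone couplings with $\nu^+$ then show that their laws on $P$ are within total variation distance $\sum_{v\in P}(\nu^+(\sigma_v)-\nu^0(\sigma_v))$.

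Root the tree at $v\in P$, and compare the cavity fields $t^+$ and $t^0$ directed towards $v$. At depth at most $R-1$, both lie in $[\delta,M]$. Each $\phi_e$ is increasing and concave on $[0,\infty)$, with $\phi_e(0)=0$. So if $t^+\le(1+\lambda)t^0$ at all children of a vertex, then at that vertex

$$
t^+\le t^0+\lambda(t^0-\delta)\le\big(1+\lambda(1-\delta/M)\big)t^0 .
$$

Starting from $\lambda=M/\delta$ at depth $R-1$, we obtain $\nu^+(\sigma_v)-\nu^0(\sigma_v)\le C\delta^{-1}e^{-\delta R/M}$. Together with (3) and (5), this gives

$$
\nu(X_r)\le CN\delta^{-1}\big(e^{-\delta r}+(2\Delta)^re^{-\delta R/M}\big).
$$

For $r=\lfloor c\delta L\rfloor$ with $c$ small, the right side is at most $CN\delta^{-1}e^{-c\delta^2L}$. Lemma 1 with $\eta=0$ and Jensen's inequality now give, for the original model,
$$D\le2\delta+C\delta^{-1}e^{-c\delta^2L}.$$
Take $\delta$ to be a large multiple of $\sqrt{\log L/L}$. $\square$

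## V. The threshold $1/(\Delta-3)$

### A. Local statistics of the spin glass

Secs. V A–C use the setting of Theorem 3. To bound (1) by $e^{-cN}$ for every splitting, we need a concentration estimate that is uniform over observables.

Let $B_v$ be the ball of radius $R$ about $v$. Let $\nu_v^0$ be the Gibbs measure on $B_v$ with the given signs and free boundary. Attach an independent uniform variable to each edge and each vertex.

**Lemma 4.** For all $R$ and $\epsilon>0$ there is $c>0$ such that the following holds, with probability tending to one over the signs. For every family of functions $f_v\in[0,1]$ of the spins and uniform variables in $B_v$,

$$
\mathbb P\Big(\Big|\sum_v(f_v-\mathbb E_v^0f_v)\Big|>\epsilon N\Big)\le e^{-cN}.
$$

Here $\mathbb P$ draws the spins from $\nu$, and $\mathbb E_v^0$ draws them from $\nu_v^0$.

*Proof.* By McDiarmid's inequality we may average out the uniform variables, so let $f_v$ depend on spins only. Replacing $f_v$ by $1-f_v$, it suffices to treat the upper tail $\mathcal E$.

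*Reduction to two replicas.* Let $\psi(\sigma)$ be the vector with entries $\mathbf 1[\sigma_{B_v}=a]-\nu_v^0(a)$, indexed by $v$ and by configurations $a$ on $B_v$. Write
$$Q(\sigma,\sigma')=\langle\psi(\sigma),\psi(\sigma')\rangle=\sum_vQ_v,\qquad|Q_v|\le2.$$
We have $\mathcal E=\{\langle f,\psi\rangle>\epsilon N\}$ and $\|f\|^2\le2^{|B_v|}N$. For two independent samples from $\nu(\cdot\mid\mathcal E)$, the Cauchy–Schwarz inequality gives

$$
\mathbb EQ=\|\mathbb E\psi\|^2\ge\epsilon^22^{-|B_v|}N=:2\gamma N .
$$

Since $Q\le2N$, it follows that

$$
\nu(\mathcal E)^2\le(2/\gamma)\,\nu^{\otimes2}(Q\ge\gamma N).\tag{6}
$$

The right side does not depend on $f$.

*The partition function.* Let $Y=2^{-N}\sum_\sigma\prod_e(1+\theta_e\sigma_u\sigma_v)$. Averaging over the signs gives $\mathbb EY=1$. Every even subgraph is an edge-disjoint union of cycles, so

$$
\mathbb EY^2=\sum_{A\text{ even}}\theta^{2|A|}\le\exp\Big(N\sum_{j\ge L}\big((\Delta-1)\theta^2\big)^j\Big)=e^{o(N)}.
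$$

By the Paley–Zygmund inequality, $Y\ge1/2$ with probability at least $e^{-o(N)}$. McDiarmid's inequality for $\log Y$ then gives $Y\ge e^{-o(N)}$ with probability tending to one.

*The annealed pair.* Let $\hat{\mathbb P}$ be the law of (signs, $\sigma$, $\sigma'$) proportional to $\prod_e(1+\theta_e\sigma_u\sigma_v)(1+\theta_e\sigma'_u\sigma'_v)$. Under it, the overlap $\tau_v=\sigma_v\sigma'_v$ is a zero-field ferromagnet with $\theta^2$ in place of $\theta$. Given $\tau$, the variables $\sigma_v$ and $\theta_e\sigma_u\sigma_v$ are all independent. The former are uniform, and the law of the latter depends only on $\tau_u\tau_v$.

Thus $g_v=\hat{\mathbb E}[Q_v\mid\tau]$ depends only on $\tau$ in $B_v$. By McDiarmid's inequality, $Q-\sum_vg_v\le\gamma N/4$ except with exponentially small probability.

If $\tau$ is drawn from the free measure on $B_v$, then $g_v$ has mean zero. Indeed, the same construction on the tree $B_v$ produces fair signs and, given these, two independent samples of $\nu_v^0$.

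Since $(\Delta-1)\theta^2<1$, the overlap ferromagnet has a unique Gibbs measure on the infinite $\Delta$-regular tree. So for some fixed $R'\ge R$ and all large $L$, the conditional mean of $g_v$ is at most $\gamma/4$, whatever the values of $\tau$ beyond distance $R'$ from $v$. Lemma 2 now gives $\hat{\mathbb P}(Q\ge\gamma N)\le Ce^{-cN}$. Finally,

$$
\mathbb E\big[Y^2\,\nu^{\otimes2}(Q\ge\gamma N)\big]=\mathbb EY^2\cdot\hat{\mathbb P}(Q\ge\gamma N).
$$

Markov's inequality, the bounds on $Y$ and (6) complete the proof. $\square$

### B. A lower bound for all sign-free splittings

We prove Theorem 3(a,b). Fix any reduced splitting and give each lift the weight $w=p(1+\theta)/2$. Then (2) becomes

$$
\tfrac12(1+\theta)(w_++w_-)-w_+w_-=\theta.\tag{7}
$$

For a vertex $i$ of $\tilde G$, unfold $\tilde G$ into the tree of non-backtracking walks from $i$. Keep each edge independently with probability $w$, and mark each vertex independently with probability $\epsilon\in(0,1)$.

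Under $\nu_v^0$, the edges are satisfied independently with probability $(1+\theta)/2$, independently of $\sigma_v$. So given $\sigma_v=a$, the open cluster of $v$ has the law of the root cluster for $i=(v,a)$, cut at depth $R$.

For an edge $e=ij$ of $\tilde G$, let $I_{i,e}$ be the probability that the root $i$ is joined to a mark through $e$. Put

$$
O_{i,e}=1-(1-\epsilon)\prod_{f\ni i,\ f\ne e}(1-I_{i,f}),\qquad\alpha_{i,e}=\frac{I_{i,e}}{I_{i,e}+O_{i,e}},\qquad A_i=\sum_{e\ni i}\alpha_{i,e}.
$$

We show that the average of $(A_i-1)_+$ is bounded below, and then that this forces more branching than a forest allows.

*Edges.* We have $I_{i,e}=w_eO_{j,e}$ and $I_{j,e}=w_eO_{i,e}$, so

$$
\alpha_{i,e}\alpha_{j,e}=w_e^2(1-\alpha_{i,e})(1-\alpha_{j,e}).\tag{8}
$$

If $m$ is the mean of these two $\alpha$'s, then (8) and AM–GM give $(1-w_e^2)m^2\ge w_e^2(1-2m)$. Equivalently, $m\ge w_e/(1+w_e)$. Equality requires the two $\alpha$'s to agree.

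For an edge $e$ of $G$, let $\Lambda_e$ be the sum of the four $\alpha$'s on its lifts. By (7), $w_++w_-\ge2\theta/(1+\theta)$, with equality only if one weight is zero. The function $2w/(1+w)$ is increasing and subadditive, so

$$
\Lambda_e\ge\lambda:=\frac{4\theta}{1+3\theta}.\tag{9}
$$

Equality forces the values $(\lambda/2,\lambda/2)$ on one lift and $(0,0)$ on the other.

*Summation.* Define
$$b_v=|A_{(v,+)}-1|+|A_{(v,-)}-1|+\tfrac12\sum_{e\ni v}(\Lambda_e-\lambda)\ \ge0 .$$
Since $\sum_iA_i=\sum_e\Lambda_e$,

$$
2\sum_i(A_i-1)_+=\sum_vb_v+2N\,\frac{(\Delta-3)\theta-1}{1+3\theta}.\tag{10}
$$

For $\theta>1/(\Delta-3)$, this gives

$$
\frac1{2N}\sum_i(A_i-1)_+\ge c_1>0,\tag{11}
$$

where $c_1$ depends only on $\Delta$ and $\theta$.

Now let $\Delta$ be odd. At $\theta=1/(\Delta-3)$ we have $\lambda/2=2/\Delta$. If $b_v=0$, then $1$ is a sum of terms equal to $0$ or $2/\Delta$, which is impossible. The quantity $b_v$ is a continuous function of $\theta$ and of the $w$'s and $\alpha$'s on the edges at $v$. These range over a compact set, cut out by (7), (8), $0\le w\le(1+\theta)/2$ and $0\le\alpha\le1$. Hence $b_v$ is bounded below by a positive constant for $\theta$ near $1/(\Delta-3)$. By (10), inequality (11) then holds for all $\theta>\theta_\Delta$, for some $\theta_\Delta<1/(\Delta-3)$.

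*Vertices.* Fix $i$ and drop it from the notation. Let $I^{(1)}\ge I^{(2)}\ge\cdots$ be the ordered values of $I_e$, and let $S$ be their sum. If $S=0$, then $A=0$. Otherwise, Bonferroni's inequality gives $S-I_e-O_e\le\sum I_fI_g$, summed over pairs of distinct edges other than $e$. Also $S\ge I^{(1)}$ and $I_e+O_e\ge I^{(1)}$. Therefore

$$
\alpha_e-\frac{I_e}{S}=\frac{I_e(S-I_e-O_e)}{S(I_e+O_e)}\le\Delta^2I^{(3)},\qquad\text{and so}\qquad A\le1+\Delta^3I^{(3)} .
$$

The branches at the root are independent, so three of them reach marks with probability at least $(I^{(3)})^3$. By (11) and Jensen's inequality, the average of this probability over $i$ is at least $c_2=(c_1/\Delta^3)^3$. This bound does not depend on $\epsilon$.

*Comparison with a forest.* Take $\epsilon=c_2/8$, and take $R$ with $\Delta(1-\epsilon)^R\le c_2/4$. Mark the vertices of $G$ independently with probability $\epsilon$. Let $f_v$ indicate that three distinct edges at $v$ each start an open path of length at most $R$ to a mark.

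A branch of the tree reaches a mark, but none within depth $R$, with probability at most $(1-\epsilon)^R$. Hence $\sum_v\mathbb E_v^0f_v\ge3c_2N/4$. By Lemma 4 and Hoeffding's inequality, except with probability $e^{-cN}$,

$$
\sum_vf_v\ge c_2N/2\qquad\text{and}\qquad\#\{\text{marks}\}\le c_2N/4 .
$$

This is impossible if the open edges form a forest. In that case the union of the open paths between marks is a forest whose leaves are marked, and each $v$ with $f_v=1$ has degree at least three in it. A forest has no more such vertices than leaves.

By (1), $Z_{\mathcal F}\le e^{-cN}Z$. Neither $c$ nor the exceptional set of signs depends on the splitting. $\square$

### C. The matching splitting

We prove Theorem 3(c). Follow an Euler circuit in each component of $G$, and select lifts in order. If the last selected lift ends at $(v,a)$, select for the next edge the lift starting at $(v,-a)$. Then $(v,+)$ and $(v,-)$ each meet $\Delta/2$ selected lifts, except possibly when $v$ is the start of a circuit. There are at most $N/L$ such vertices.

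Each selected lift has weight $w=2\theta/(1+\theta)$, and $(\Delta/2-1)w\le1$ exactly when $\theta\le1/(\Delta-3)$. Fix $r$ and take $R=r$. For all but $o(N)$ vertices $v$, the expected number of open paths with $r$ edges from $v$ under $\nu_v^0$ is
$$(\Delta/2)(\Delta/2-1)^{r-1}w^r\le\Delta/2 .$$
By Lemma 4, $\nu(X_r\le\Delta N)\ge1/2$ with probability tending to one. The path criterion applies. $\square$

### D. Arbitrary signs and fields

We prove Theorem 4. The case $\Delta\le4$ is Theorem 1(b). The upper bound follows from Theorem 3(a,b), since regular graphs of arbitrarily large girth exist.

For the lower bound we treat two cases:

1. $(\Delta-1)\theta<1$.
2. $\Delta$ exceeds an absolute constant and $\theta\le1/(\Delta-3)-C_0\Delta^{-3}$.

Enlarging $C_0$ makes the second bound vacuous for the remaining degrees. Fix a sequence as in Definition 2. Forests have $D=0$, so we may assume $N\ge L$. The symbol $O(\cdot)$ hides absolute constants, while $C$ may depend on $\Delta$, $\theta$ and the bound on the fields. Vector norms are Euclidean.

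#### 1. A splitting for any cavity fields

*Claim.* For every $\mathbf t$ there is a reduced splitting with $\Sigma_r(\mathbf t)\le4N$ for all $r$.

It suffices to find numbers $\alpha_{i,e}\in[0,1/2]$ on $\tilde G$ such that

$$
\alpha_{i,e}\alpha_{j,e}\ge w_e^2(1-\alpha_{i,e})(1-\alpha_{j,e})\quad(e=ij),\qquad\sum_{e\ni i}\alpha_{i,e}\le1.\tag{12}
$$

Indeed, the weight of a lifted path is then at most the average, over its two orientations $i_0,e_1,i_1,\dots,e_r,i_r$, of

$$
\alpha_{i_0,e_1}\cdot\prod_{n=1}^{r-1}\frac{\alpha_{i_n,e_{n+1}}}{1-\alpha_{i_n,e_n}}\cdot\frac1{1-\alpha_{i_r,e_r}} .
$$

These expressions sum to at most 2 from each of the $2N$ starting points.

In case 1, use the balanced splitting and $\alpha=1/\Delta$.

In case 2, put $W_\pm=(1-k^2)q_\pm\le4\theta$ and $a_\pm=W_\pm/(1+W_\pm)$. For $y_e\in[0,1]$, give the two lifts of $e$ the *loads* $y_ea_+$ and $(1-y_e)a_-$. First choose $y_e$ to make them equal. By Lemma 3(b), the common load is

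$$
\Big(\frac1{a_+}+\frac1{a_-}\Big)^{-1}\le\Big(2+\frac2{1-k}\Big)^{-1}\le\frac{\theta}{1+3\theta}.
$$

Now move $y$ to an extreme point of the set of vectors in $[0,1]^E$ that give the same total load at every vertex of $\tilde G$. Call $e$ fractional if $0<y_e<1$. The load constraints have linearly independent columns at the fractional edges, so any $n$ vertices of $G$ span at most $2n$ such edges. By Hall's theorem, each fractional edge can be assigned to one of its endpoints, with at most two per vertex.

Put $p_+=y_e(1-k^2)$ and $p_-=(1-y_e)(1-k^2)/(1-p_+)$. This satisfies (2). On the lifts of a non-fractional edge, let both $\alpha$'s equal the load; the first condition in (12) then holds with equality.

On a lift of a fractional edge, $w$ is at most $\zeta=(1+4\theta)/(1-4\theta)$ times the load. Let $\alpha$ be $\zeta^2$ times the load at the assigned endpoint, and equal to the load at the other. The first condition again holds. At every vertex,

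$$
\sum_{e\ni i}\alpha_{i,e}\le\frac{\Delta\theta}{1+3\theta}+O(\theta^2)\le1
$$

when $C_0$ is large. Every $\alpha$ is $O(\theta)\le1/2$. This proves the claim.

#### 2. Few cavity fields occur

Let $\mathbf t^R(\sigma)$ be the result of applying $T$ a total of $R\ge1$ times to the vector $t_{u\to v}=\sigma_u\cdot\infty$. Its entries are uniformly bounded.

*Claim.* For every $\epsilon>0$ and every sufficiently large fixed $R$, the vectors $\mathbf t^R(\sigma)$ can be divided into $e^{o(N)}$ sets of diameter at most $\sqrt{\epsilon N}$.

The derivative $\phi'_e$ lies between $0$ and $\theta_e$. In case 1, $T$ is therefore a contraction, and the claim follows.

In case 2, define
$$(Bd)_{u\to v}=\tfrac12\sum_{z\sim u,\ z\ne v}\theta_{zu}d_{z\to u},\qquad\rho=\tfrac12(\Delta-1)\theta\le0.51 .$$
Then $\|B\|\le\rho$. With $d=\mathbf t-\mathbf t'$, we also have $\|T\mathbf t-T\mathbf t'-Bd\|\le\rho\|d\|$. Applying this twice gives

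$$
\|T^2\mathbf t-T^2\mathbf t'-B^2d\|\le3\rho^2\|d\|\le0.79\|d\| .
$$

Let $(Ud)_u=\sum_{z\sim u}\theta_{zu}d_{z\to u}$ and $(Sg)_{u\to v}=g_u$. Then $\|2B-SU\|\le\theta$ and $\|S\|\|U\|\le\Delta\theta\le2$. The product $US$ is the symmetric matrix $\Theta=(\theta_{uv})$, so $\|4B^2-S\Theta U\|=O(1/\Delta)$.

For $2j<L$, every closed walk of length $2j$ traces a tree. Hence $\operatorname{tr}\Theta^{2j}\le N(2\theta\sqrt\Delta)^{2j}$, and only $o(N)$ eigenvalues of $\Theta$ exceed $4\theta\sqrt\Delta$ in modulus. It follows that $B^2$ is within $O(\Delta^{-1/2})$ of a matrix $\Gamma$ of rank $o(N)$ and norm at most 1. For large $\Delta$,

$$
\|T^2\mathbf t-T^2\mathbf t'\|\le0.8\|d\|+\|\Gamma d\| .
$$

By a volume bound in the range of $\Gamma$, a set of diameter $\ell$ can be divided into $e^{o(N)}$ parts whose images under $\Gamma$ have diameter at most $\ell/10$. Their images under $T^2$ have diameter at most $0.9\ell$. Starting from diameter $C\sqrt N$ and repeating proves the claim.

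#### 3. Choosing the splitting

Fix $r$ and $\epsilon$. Given the spins at distance at least $R$ from an edge $uv$, the law of $(\sigma_u,\sigma_v)$ is $\pi_e$ with fields $(t^R_{u\to v},t^R_{v\to u})$, provided $2R+2<L$. These laws form a reverse martingale in $R$, and the bounded fields are Lipschitz functions of them. Therefore

$$
\sum_{1\le R<L/2-2}\nu\big(\|\mathbf t^{R+1}-\mathbf t^R\|^2\big)\le CN .
$$

We can thus choose $R$, large enough for the last claim but bounded along the sequence, so that $\|T\mathbf t^R-\mathbf t^R\|^2\le\epsilon N$ with probability at least $1/2$. Intersect this event with the sets of the claim and take the most likely intersection. We obtain an event $\mathcal E$ with $\nu(\mathcal E)\ge e^{-o(N)}$, and a fixed vector $\mathbf t$, such that

$$
\|T\mathbf t-\mathbf t\|^2\le\epsilon N,\qquad\|\mathbf t^R(\sigma)-\mathbf t\|^2\le\epsilon N\quad(\sigma\in\mathcal E).
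$$

Use the splitting of step 1 for this $\mathbf t$. For a path $P$ with $r$ edges, let $\bar g_P$ be the probability that it is open, given the spins at distance greater than $R$ from it. The conditional law on $P$ is an Ising chain whose incoming fields from outside $P$ are given by $\mathbf t^R(\sigma)$.

Since $|\phi'_e|\le1$, each cavity field of this chain differs from the corresponding entry of $\mathbf t$ by at most the sum of $|\mathbf t^R-\mathbf t|+|T\mathbf t-\mathbf t|$ over the directed edges meeting $P$. The weights are Lipschitz in the cavity fields. So (3) and the Cauchy–Schwarz inequality give, on $\mathcal E$,

$$
\sum_P\bar g_P\le\Sigma_r(\mathbf t)+C_r\sqrt\epsilon\,N,
$$

where $C_r$ does not depend on $R$ or $\epsilon$. For small $\epsilon$, the right side is at most $5N$.

By Lemma 2, $X_r\le\sum_P\bar g_P+N$ outside an event of probability $Ce^{-cN}$. Hence $\nu(X_r\le6N)\ge e^{-o(N)}$, and the path criterion applies. $\square$

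## VI. Application

*The homogeneous ferromagnet.* On a $\Delta$-regular graph with constant cavity field $t$, the balanced splitting is

$$
p_\pm=\frac{1-k^2}{1+ke^{\pm2t}},\qquad w_+=w_-=\phi'(t).
$$

At $t=0$ this is the FK splitting. As the magnetization grows, the bonds move to the minority spins. On the tree, clusters of both signs have branching ratio $(\Delta-1)\phi'(t)$, which is the stability multiplier of the belief propagation fixed point.

*Exact forest sums can be hard.* A graph is a union of two forests if and only if any $n\ge1$ vertices span at most $2n-2$ edges [16]. This includes all cubic graphs, and the splitting of Theorem 1(a) can be found in polynomial time by matroid intersection.

Sly and Sun [17] proved that, unless NP = RP, the zero-field antiferromagnet with fixed $\tanh|J|>1/2$ has no fully polynomial randomized approximation scheme on cubic graphs. The same therefore holds for these forest sums, although each of their terms is nonnegative and easy to compute. This statement imposes no girth condition.

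*The constant $W(1)$.* For $\Delta\ge7$, take the spin glass with $\theta$ slightly above $1/(\Delta-3)$. Its FK splitting has $0\le\beta H_{ij}\le2J$, and $2J$ is close to
$$\log\frac{\Delta-2}{\Delta-4}\le\log\frac53<W(1).$$
By Theorem 3, with probability tending to one, this splitting and every other sign-free one lose an exponential factor. Large girth and the temperature condition of [1] thus do not suffice without a further restriction on the graph.

## VII. Conclusions

With the best sign-free splitting, the forest phase on large-girth graphs covers all temperatures in two settings: Ising models of degree at most four, and bounded-degree ferromagnets with bounded nonnegative fields. From degree five on, no such statement holds for all Ising models. For even $\Delta\ge6$, the paramagnetic spin glass leaves the forest phase exactly at $\tanh\beta J=1/(\Delta-3)$. With bounded fields, no other choice of signs or fields lowers this value by more than $O(\Delta^{-3})$.

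We have not determined the exact spin-glass threshold for odd $\Delta$, or the exact value of $\theta^*(\Delta)$ for $\Delta\ge5$. Theorem 3 does not cover $\theta\ge(\Delta-1)^{-1/2}$, and it does not restrict splittings with negative Mayer factors. The constructions use that the spins have two states.
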